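\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lmax}{\ell_{\max}}

\title{Matching the best of all kernels in density estimation\\ for directional data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that on the sphere $\Sp$, $d\ge3$, the entire kernel of a density
estimator can be chosen from the data at no first order cost. A tuning-free
estimator satisfies an oracle inequality with leading constant one, in which
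the oracle ranges over all square integrable kernels, of any shape, sign and
bandwidth, and may depend on the sample. The density need not be bounded. For
densities in $\LL_2\cap\LL_{d/2}$ the remainder is of order $(1+nR_n)^{2/d}/n$,
where $R_n$ is the risk of the best kernel. No estimator has a remainder of
smaller order, and on the circle the best kernel cannot be matched uniformly.
\end{abstract}

\section{Introduction}

Kernel estimators of a directional density go back to \cite{HWC} and
\cite{BRZ}. They require two choices, a kernel and a bandwidth, and most of the
theory concerns the second. Pham Ngoc \cite{PN} adapted to the sphere the
Penalized Comparison to Overfitting of \cite{LMR}, with tools from \cite{LMRB}.
For a bounded density $f$, a fixed nonnegative kernel and a finite grid
$\mathcal H$ of bandwidths, Theorem 1 of \cite{PN} shows that the resulting
rule, called SPCO, satisfies
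\begin{equation}\label{old}
\|\hat f_{\hat h}-f\|^2\le(1+\varepsilon)\min_{h\in\mathcal H}\|\hat f_h-f\|^2
+C\|\E\hat f_{h_{\min}}-f\|^2+C\,\frac{\|f\|_\infty x^2+x^3}{n}
\end{equation}
for large $n$, with probability at least $1-C|\mathcal H|e^{-x}$. (We have taken
the best value of the tuning parameter, and used that the constant
$c_0(h_{\min})$ of \cite{PN} is of order $n$.)

The strongest benchmark of this kind is the best of all kernels, whose Euclidean
version was computed by Watson and Leadbetter \cite{WL}. On the real line,
asymptotically exact oracle inequalities are known for kernels whose Fourier
transform is monotone, or constant on long blocks \cite{Rig,Dal,Efr}. On compact
manifolds, Klopp and Noskov \cite{KN} recently studied soft thresholding of whole
eigenspaces of the Laplacian. Theirs is the closest result to ours, since their
benchmark is comparable to the risk of the best kernel. Their inequality has
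leading constant $9$, and their thresholds are calibrated with an upper bound on
$\|f\|_\infty$.

We first prove a version of \eqref{old} in which the minimum runs over all
kernels. The bias term, the factor $|\mathcal H|$ and the boundedness assumption
all disappear. Our main result then brings the leading constant down to one, for
an estimator with no tuning parameter, and a lower bound shows that its remainder
has the best possible order. The enlargement of the oracle matters: for some
continuous densities, our estimator is faster by a power of $n$ than every
estimator with a nonnegative kernel or with monotone spectral weights, however it
is tuned.

The shrinkage formula that we use is the penalized blockwise Stein rule, see
\cite{CT} and, for densities, \cite{Rig,Efr}. As in \cite{KN}, the blocks are the
eigenspaces. What is new, to our knowledge, is the exact comparison with all
kernels, the data-driven penalty that gives the optimal remainder, and the lower
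bound.

Section \ref{procedure} defines the estimators. Section \ref{results} contains
the oracle inequalities, the lower bound and the rates. The proofs are in Section
\ref{proofs}, and two technical lemmas are proved in the Appendix.

\medskip
\textbf{Notations.} Densities, the norms $\|\cdot\|_q$, the norm
$\|\cdot\|=\|\cdot\|_2$ and the scalar product $\langle\cdot,\cdot\rangle$ refer
to the uniform probability $\mu$ on $\Sp$. Using the surface measure, as in
\cite{PN}, multiplies all losses by the same constant. For a real random variable
$W$ we write $[W]_p=(\E|W|^p)^{1/p}$. Minimum and maximum are denoted by $\wedge$
and $\vee$. The positive constants $c,C$ may change from line to line.

\section{Estimation procedure}\label{procedure}

Let $X_1,\dots,X_n$ be independent with density $f\in\LL_2(\mu)$. Except in
Theorem \ref{lower} and Lemma \ref{sup}, we assume $d\ge3$.

\subsection{Directional kernels}

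We recall some facts on spherical harmonics, see \cite{DX}. The space
$\LL_2(\mu)$ is the orthogonal sum of the spaces $\HH_\ell$ of harmonics of
degree $\ell\ge0$. Their dimensions $N_\ell$ increase with $\ell$, and
\[
N_0=1,\qquad N_1=d,\qquad N_\ell\ge\ell,\qquad N_\ell\sim 2\ell^{d-2}/(d-2)!.
\]
(For $d=2$, $N_\ell=2$ for all $\ell\ge1$.) If $(\phi_{\ell m})_m$ is a real
orthonormal basis of $\HH_\ell$, the addition formula reads
\begin{equation}\label{addition}
\sum_m\phi_{\ell m}(x)\phi_{\ell m}(y)=Z_\ell(x^Ty),\qquad Z_\ell(1)=N_\ell,
\end{equation}
where $Z_\ell$ is a polynomial of degree $\ell$.

A \emph{kernel} is any function $k$ on $[-1,1]$ such that $y\mapsto k(x^Ty)$ is
square integrable. Equivalently, $k=\sum_{\ell\ge0}w_\ell Z_\ell$ for real
weights with $\sum w_\ell^2N_\ell<\infty$. We denote by $\mathcal K$ the set of
all kernels.

\subsection{Family of estimators and oracles}

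Let $g_\ell$ be the projection of $f$ on $\HH_\ell$, and let
$\hat g_\ell(x)=n^{-1}\sum_iZ_\ell(x^TX_i)$ be its unbiased estimator. Note that
$\hat g_0=g_0=1$. The estimator with kernel $k$ is
\[
\hat f_k(x)=\frac1n\sum_{i=1}^nk(x^TX_i),\qquad\text{that is,}\qquad
\hat f_k=\sum_{\ell\ge0}w_\ell\hat g_\ell .
\]
The estimators $\hat f_h$ of \eqref{old} correspond to $k(t)$ proportional to
$K((1-t)/h^2)$ for a fixed $K$. Our benchmarks are
\[
\mathcal L_n=\inf_{k\in\mathcal K}\|\hat f_k-f\|^2,\qquad
R_n(f)=\inf_{k\in\mathcal K}\E\|\hat f_k-f\|^2 .
\]
Clearly $\E\mathcal L_n\le R_n(f)$. The first infimum is taken sample by sample.
Thus $\mathcal L_n$ is a lower bound for the loss of every bandwidth selector, of
every kernel selector, and of every data-driven linear combination of the
$\hat f_k$.

\subsection{Kernel selection}

Let $\lmax$ be the largest $\ell$ with $N_\ell\le n^{2-2/d}$, and put
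\[
S_\ell=n\|\hat g_\ell\|^2=\frac1n\sum_{i,j}Z_\ell(X_i^TX_j).
\]
In the spirit of \cite{LMR,PN}, we compare each estimator with an overfitting
one, here with kernel $k_{\max}=\sum_{\ell\le\lmax}Z_\ell$. For
$\lambda\in(1,2]$ we minimize
\[
\|\hat f_k-\hat f_{k_{\max}}\|^2+2\lambda k(1)/n
\]
over the kernels $k=1+\sum_{\ell=1}^{\lmax}w_\ell Z_\ell$ with $w_\ell\ge0$. Up
to a constant, the criterion equals
$n^{-1}\sum_\ell\{(1-w_\ell)^2S_\ell+2\lambda w_\ell N_\ell\}$. The selected
estimator is therefore
\begin{equation}\label{est}
\tilde f_\lambda=1+\sum_{\ell=1}^{\lmax}
\Big(1-\frac{\lambda N_\ell}{S_\ell}\Big)_+\hat g_\ell ,
\end{equation}
where the weight is zero if $S_\ell=0$.

\section{Rates of convergence}\label{results}

\subsection{Oracle inequality}

\begin{theorem}\label{dev}
Let $\lambda\in(1,2]$, $\varepsilon\in(0,1)$ and $B\ge1$. There is a constant
$C=C(d,\lambda,\varepsilon,B)$ such that, for all $n\ge1$, all densities with
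$\|f\|\le B$ and all $1\le x\le n^{1/3}$, with probability at least $1-e^{-x}$,
\[
\|\tilde f_\lambda-f\|^2\le(\lambda+\varepsilon)
\inf_{k\in\mathcal K}\|\hat f_k-f\|^2+\frac{Cx^3}{n}.
\]
\end{theorem}

The leading constant can be made as close to one as we wish. The restriction on
$x$ is harmless in the comparison with \eqref{old}, whose remainder is bounded
away from zero when $x>n^{1/3}$.

\subsection{Tuning-free estimator and optimal remainder}

We now let the penalty depend on the degree and on the data. Set
\[
\hat\rho_\ell=\Big(\sum_{j=1}^{\ell}\big[(S_j-N_j)\wedge N_j\big]\Big)
\vee\ell^{d/2-1/8},\qquad
\hat\eta_\ell=\hat\rho_\ell^{-(d-2)/d}\in(0,1],
\]
and define
\begin{equation}\label{free}
\check f=1+\sum_{\ell=1}^{\lmax}
\Big(1-\frac{(1+\hat\eta_\ell)N_\ell}{S_\ell}\Big)_+\hat g_\ell .
\end{equation}
This is again a kernel estimator, and it depends only on the sample and on $d$.
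The following theorem is our main result.

\begin{theorem}\label{main}
Let $1<q\le d/2$, $p\ge1$ and $B\ge1$. There is a constant $C=C(d,q,p,B)$ such
that, for all $n\ge1$ and all densities with $\|f\|\vee\|f\|_q\le B$,
\[
\Big[\|\check f-f\|^2-\inf_{k\in\mathcal K}\|\hat f_k-f\|^2\Big]_p
\le C\,\frac{(1+nR_n(f))^{1/q}}{n}.
\]
In particular, if $\|f\|_{2\vee(d/2)}\le B$, then
\begin{equation}\label{sharp}
\E\|\check f-f\|^2\le\E\inf_{k\in\mathcal K}\|\hat f_k-f\|^2
+C(d,B)\,\frac{(1+nR_n(f))^{2/d}}{n}.
\end{equation}
\end{theorem}

For $d=3$ and $d=4$, inequality \eqref{sharp} covers all square integrable
densities. Its remainder cannot be improved, even for the weaker benchmark
$R_n(f)$ and for densities bounded above and below.

\begin{theorem}\label{lower}
Let $d\ge2$. Let $\mathbf F_n(t)$ be the set of densities with
$1/2\le f\le3/2$ and $nR_n(f)\le t$. There are $c_1,c_2>0$, depending only on
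$d$, such that for $n\ge2$ and $\sqrt d\le t\le c_1n/\log n$,
\[
\inf_{\bar f}\ \sup_{f\in\mathbf F_n(t)}
\big\{\E\|\bar f-f\|^2-R_n(f)\big\}\ge c_2\,\frac{t^{2/d}}{n},
\]
where the infimum is over all estimators.
\end{theorem}

For $d\ge3$, the minimax excess risk over $\mathbf F_n(t)$ is thus of exact order
$t^{2/d}/n$ in this range, and $\check f$ attains it without knowing $t$.

\begin{remark}
For $d=2$ the lower bound is a fixed fraction of $t/n$. If an estimator on the
circle has risk at most $(1+c_2/2)R_n(f)+\Delta_n$ whenever $1/2\le f\le3/2$,
then $\Delta_n\ge c/\log n$ for large $n$. The condition $d\ge3$ is therefore
necessary. This obstruction is akin to the known cost of imitating a
coordinatewise oracle \cite{DJ}.
\end{remark}

\begin{remark}
The exponent has a simple interpretation. The statistic $S_\ell$ fluctuates by
about $\sqrt{N_\ell}$, so a component with $n\|g_\ell\|^2\approx\sqrt{N_\ell}$
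cannot be detected reliably. The oracle gains about $1/n$ from knowing that it is
present. A budget $nR_n\le t$ allows $L$ such components when
$\sum_{\ell\le L}\sqrt{N_\ell}\approx t$, that is, $L\approx t^{2/d}$.
\end{remark}

\begin{remark}
For $d\ge5$ and densities that are only square integrable, Theorem \ref{main}
gives the exponent $1/2$. We do not know whether it is optimal for that class.
The estimators \eqref{est} and \eqref{free} may take negative values. Projecting
them on the closed convex set of densities does not increase their loss.
\end{remark}

\subsection{Asymptotic optimality and rates}

For $s,M>0$, let $\mathbf W(s,M)$ be the Sobolev class of densities with
$\sum_{\ell\ge1}\ell^{2s}\|g_\ell\|^2\le M$.

\begin{corollary}\label{rates}
(a) If $f\in\LL_2(\mu)$ is not a polynomial, then
$\|\check f-f\|^2/\mathcal L_n\to1$ in probability, and
$\E\|\check f-f\|^2/\E\mathcal L_n\to1$.

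(b) For all $s,M>0$,
\[
\limsup_{n\to\infty}\ n^{\frac{2s}{2s+d-1}}\sup_{f\in\mathbf W(s,M)}
\E\|\check f-f\|^2\le\min_{t>0}\big(Mt^{-2s}+b\,t^{d-1}\big),
\]
where $b=4s^2/\{(d-1)!\,(s+d-1)(2s+d-1)\}$.
\end{corollary}

Part (a) is an analogue, over all kernels, of Stone's theorem on bandwidth
selection \cite{Stone}. Part (b) gives the rate of \cite[Theorem 3]{PN} for every
real $s>0$, with one estimator and without boundedness. The constant is the one
produced by Pinsker's weights \cite{Pin}; see \cite{Efr} for the corresponding
result on the line.

Finally we measure what is gained by using all kernels. Let $\mathcal K_0$ be the
set of kernels with $w_0=1$ such that either $k\ge0$ or the sequence $(w_\ell)$
is nonincreasing. It contains every kernel allowed in \eqref{old}, with every
bandwidth, and all convex combinations of these.

\begin{proposition}\label{gain}
For every $s>0$ there is a continuous density with $1/2\le f\le3/2$ such that,
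for $n$ large enough,
\[
\E\|\check f-f\|^2\le Cn^{-\frac{2s}{2s+d-2}}\qquad\text{and}\qquad
\E\inf_{k\in\mathcal K_0}\|\hat f_k-f\|^2\ge c\,n^{-\frac{2s}{2s+d-1}}.
\]
\end{proposition}

\section{Proofs}\label{proofs}

We begin with the decomposition of the loss by degrees. For $\ell\ge1$ put
\[
A_\ell=n\|g_\ell\|^2,\qquad V_\ell=n\langle\hat g_\ell-g_\ell,g_\ell\rangle,
\qquad Q_\ell=n\|\hat g_\ell-g_\ell\|^2-N_\ell ,
\]
so that $S_\ell=A_\ell+N_\ell+2V_\ell+Q_\ell$. Put also
\[
r_\ell=A_\ell\wedge N_\ell,\qquad r_{\le\ell}=\sum_{j=1}^\ell r_j,\qquad
r=\sum_{\ell\ge1}r_\ell\le n\|f\|^2 .
\]
By \eqref{addition}, $n\E\|w\hat g_\ell-g_\ell\|^2=(1-w)^2A_\ell+w^2N'_\ell$ with
$N'_\ell=N_\ell-\|g_\ell\|^2\ge0$. The minimum over $w$ is
$A_\ell N'_\ell/(A_\ell+N'_\ell)\ge(A_\ell\wedge N'_\ell)/2$. Hence, for any
$d\ge2$,
\begin{equation}\label{Rr}
nR_n(f)\le\sum_{\ell\ge1}\frac{A_\ell N_\ell}{A_\ell+N_\ell}\le r
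\le2nR_n(f)+\|f\|^2 .
\end{equation}
Completing the square gives $n\|w\hat g_\ell-g_\ell\|^2=D_\ell+G_\ell(w)$, where
\[
D_\ell=\frac{A_\ell(N_\ell+Q_\ell)-V_\ell^2}{S_\ell}\ge0,\qquad
G_\ell(w)=\frac{(wS_\ell-A_\ell-V_\ell)^2}{S_\ell}.
\]
If $S_\ell=0$ we set $D_\ell=A_\ell$ and $G_\ell=0$. As $\sum A_\ell<\infty$,
finitely supported weights approach both infima, and for every kernel with
$w_0=1$,
\begin{equation}\label{decomp}
n\mathcal L_n=\sum_{\ell\ge1}D_\ell,\qquad
n\big(\|\hat f_k-f\|^2-\mathcal L_n\big)=\sum_{\ell\ge1}G_\ell(w_\ell).
\end{equation}
We call the degree $\ell$ \emph{$\delta$-regular} if
$|Q_\ell|\le\delta N_\ell$ and $|V_\ell|\le\delta\sqrt{A_\ell N_\ell}$. The first
lemma is deterministic.

\begin{lemma}\label{det}
Fix $\ell\ge1$ and drop it from the notation. Let $\eta\in(0,1]$ and
$w=(1-(1+\eta)N/S)_+$. Then, with an absolute constant $C$,
\begin{align}
G(w)&\le6N+2Q,\label{d1}\\
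G(w)&\le C\Big(\eta(A\wedge N)+\frac{V^2}{A+N}
+\frac{Q^2}{N}\one\{|Q|>\eta N/4\}\Big),\label{d2}\\
G(0)&\le4\,\frac{A^2+V^2}{A+N}+2(A\wedge N)\frac{|Q|}{N}.\label{d3}
\end{align}
If the degree is $\delta$-regular with $\delta\le\eta\wedge\frac14$, then
\begin{equation}\label{d4}
D\ge\frac{A\wedge N}{6},\qquad G(w)\le\kappa D,\quad\text{where }
\kappa=\frac{(\sqrt{\eta+\delta}+\delta)^2}{1-2\delta}.
\end{equation}
If moreover $A\le\eta N$, then also $G(0)\le\kappa D$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{det}.}
We may assume $S>0$. We have
$(1-w)\sqrt S=\sqrt S\wedge\{(1+\eta)N/\sqrt S\}\le\sqrt{2N}$. Thus
$G(w)\le n\|w\hat g-g\|^2\le4N+2(N+Q)$, which is \eqref{d1}.

Let $\tau=\eta N-Q$. Then $wS=(A+2V-\tau)_+$, so
$wS-A-V=(V-\tau)\vee(-A-V)$ and
\begin{equation}\label{key}
|wS-A-V|\le|A\wedge\tau|+|V|.
\end{equation}
Put $Q'=|Q|\one\{|Q|>\eta N/4\}$. If $Q'=0$ then $0\le\tau\le2\eta N$, and
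otherwise $|\tau|\le5Q'$. Hence $|A\wedge\tau|\le2(A\wedge\eta N)+5Q'$. Also
$(A\wedge\eta N)^2\le\eta(A\wedge N)(A+N)$. When $S\ge(A+N)/2$, this gives
\eqref{d2}, and \eqref{d3} follows from $G(0)=(A+V)^2/S$.

When $S<(A+N)/2$, we have $2|V|+|Q|>(A+N)/2$, and so $2|V|+Q'>(A+N)/4$. Therefore
\[
G(w)\le2S+2A\le3(A+N)\le48\,\frac{(2|V|+Q')^2}{A+N},\qquad
G(0)\le A\le\frac{A(4|V|+2|Q|)}{A+N}.
\]
Since $A/(A+N)\le(A\wedge N)/N$, we obtain \eqref{d2} and \eqref{d3} again.

For a $\delta$-regular degree, $SD\ge(1-2\delta)AN$ and
$S\le(1+2\delta)(A+N)\le3(A\vee N)$, which gives the bound on $D$. Moreover
$0\le\tau\le(\eta+\delta)N$, so the right side of \eqref{key} is at most
$(\sqrt{\eta+\delta}+\delta)\sqrt{AN}$. The same quantity bounds $|A+V|$ if
$A\le\eta N$. This proves the remaining claims. \qed

\medskip
For a finite set $J$ of positive degrees, let $N_J,A_J,V_J,Q_J$ be the sums over
$\ell\in J$, and let
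\[
v_J=\sup\Big\{\int u^2f\,d\mu:\ u\in\bigoplus_{\ell\in J}\HH_\ell,\
\|u\|\le1\Big\},\qquad v_\ell=v_{\{\ell\}}.
\]
The next lemma is proved in the Appendix.

\begin{lemma}\label{mom}
For all $p\ge1$, with an absolute constant $C$,
\begin{align}
[V_J]_p&\le C\sqrt{A_J}\,\big(p\,v_J+p^2N_J/n\big)^{1/2},\label{mV}\\
[Q_J]_p&\le C\big(\|f\|\sqrt{pN_J}+p\,v_J+p^2N_J/n\big).\label{mQ}
\end{align}
Moreover $v_J\le\|f\|\sqrt{N_J}$ and, for $1<q\le d/2$,
\begin{equation}\label{mv}
v_\ell/N_\ell\le C(d)\,\|f\|_q\,\ell^{-(d-1)(1-1/q)}.
\end{equation}
\end{lemma}

We record one consequence. Let $\|f\|\le B$ and
$m_\ell=\ell^{(d-1)/3}\wedge\sqrt n$. By \eqref{mv} with $q=3/2$, and since
$d-2\ge(d-1)/3$, both $v_\ell/N_\ell$ and $1/N_\ell$ are at most $C/m_\ell$. For
$1\le p\le m_\ell$ we deduce
\[
[Q_\ell]_p\le CN_\ell\sqrt{p/m_\ell},\qquad
[V_\ell]_p\le C\sqrt{A_\ell N_\ell}\sqrt{p/m_\ell}.
\]
Markov's inequality with $p=cm_\ell$, for $c$ small, yields
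\begin{equation}\label{irr}
\PP(\ell\text{ is not $\delta$-regular})\le Ce^{-cm_\ell},
\end{equation}
where $c,C$ depend on $d,B,\delta$. (The bound is trivial if $cm_\ell<1$.)

\bigskip
\noindent\textbf{Proof of Theorem \ref{dev}.}
Constants depend on $d,\lambda,\varepsilon,B$. Since
$\|\tilde f_\lambda\|^2\le\sum_{\ell\le\lmax}N_\ell$, the claim is trivial for
bounded $n$, and we assume $n$ large. Let $\eta=\lambda-1$, and fix
$\delta\le\eta\wedge\frac14$ so small that $\kappa\le\eta+\varepsilon$. Write
$G_\ell$ for $G_\ell(\cdot)$ evaluated at the weight of $\tilde f_\lambda$.

For $\ell>\lmax$ we have $A_\ell\le nB^2\le\eta n^{4/3}\le\eta N_\ell$. By Lemma
\ref{det}, every $\delta$-regular degree thus satisfies
$G_\ell\le(\eta+\varepsilon)D_\ell$. In view of \eqref{decomp}, it remains to
show that the other degrees contribute at most $Cx^3$ to $\sum G_\ell$. Let
$\ell_0=\lceil(C_*x)^{3/(d-1)}\rceil$, with $C_*$ large. We consider three ranges.

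By \eqref{irr} and $\lmax\le n^2$, all degrees $\ell_0<\ell\le\lmax$ are regular,
except with probability at most
\[
Ce^{-cC_*x}+Cn^2e^{-c\sqrt n}\le e^{-x}/3 .
\]
Here we used $x\le n^{1/3}$.

If $\ell>\lmax$, then $\ell^{d-2}\ge cn^{2(d-1)/d}$. As $(d-1)^2>d(d-2)$, we get
$\ell^{(d-1)/3}\ge cn^{2/3}$, hence $m_\ell\ge c\sqrt n$. Also
$G_\ell\le A_\ell$. The contribution of the irregular degrees in this range has
expectation at most $CnB^2e^{-c\sqrt n}$. It exceeds $1$ with probability at most
$e^{-x}/3$.

Finally let $J=\{1,\dots,\ell_0\wedge\lmax\}$, so that $N_J\le Cx^3$. By
\eqref{d1}, $\sum_{\ell\in J}G_\ell\le6N_J+2Q_J$. Lemma \ref{mom} gives
\[
[Q_J]_{3x}\le C\big(x\sqrt{N_J}+x^2N_J/n\big)\le Cx^3 .
\]
Thus $|Q_J|\le eCx^3$, except with probability $e^{-3x}\le e^{-x}/3$. Adding the
three bounds proves the theorem. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{main}.}
Constants depend on $d,q,B$ and on the order of the moments. Let
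\[
\rho_\ell=r_{\le\ell}\vee\ell^{d/2-1/8}\ge\ell,\qquad
\eta_\ell=\rho_\ell^{-(d-2)/d},\qquad \Delta_\ell=2V_\ell+Q_\ell .
\]
For $1\le\ell\le\lmax$, the definition of $\lmax$ gives
\begin{equation}\label{cut}
N_\ell/n\le N_\ell^{\frac{d-2}{2(d-1)}}\le C\ell^{(d-2)/2-1/4}.
\end{equation}
In particular $N_\ell/n\le\sqrt{N_\ell}$. By Lemma \ref{mom}, for these degrees
and every $p\ge1$,
\begin{equation}\label{low}
[Q_\ell]_p\le C\sqrt{N_\ell},\qquad
[\Delta_\ell]_p\le C(A_\ell+N_\ell)N_\ell^{-1/4}.
\end{equation}

\emph{Step 1: the penalty is well estimated.} We show that, for
$1\le\ell\le\lmax$ and every $p\ge1$,
\begin{equation}\label{rho}
[\hat\rho_\ell-\rho_\ell]_p\le C\rho_\ell\,\ell^{-1/16}.
\end{equation}
Put $e_j=(A_j+\Delta_j)\wedge N_j-A_j\wedge N_j$. Then
$|\hat\rho_\ell-\rho_\ell|\le|\sum_{j\le\ell}e_j|$. As $S_j\ge0$, we have
$|e_j|\le|\Delta_j|\wedge2N_j$. Split $\{1,\dots,\ell\}$ into
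$J=\{j:A_j\le N_j/2\}$ and its complement $J'$.

For $j\in J$, $e_j=\Delta_j$ unless $|\Delta_j|>N_j/2$. Hence
$|e_j-\Delta_j|\le N_j(2|\Delta_j|/N_j)^{12}$, and \eqref{low} gives
$\sum_{j\in J}[e_j-\Delta_j]_p\le C\sum_jN_j^{-2}\le C$. The sum
$\sum_{j\in J}\Delta_j=2V_J+Q_J$ is treated as a whole. By \eqref{cut},
\[
\sqrt{N_J}+N_J/n\le C\ell^{d/2-1/4}\le C\rho_\ell\,\ell^{-1/8},
\]
and $A_J=\sum_{j\in J}r_j\le\rho_\ell$. Lemma \ref{mom} then gives
$[2V_J+Q_J]_p\le C\rho_\ell\,\ell^{-1/16}$.

For $j\in J'$ we use $|e_j|\le6N_j|\Delta_j|/(A_j+N_j)$. This is clear if
$A_j\le2N_j$. If $A_j>2N_j$, it holds because $e_j=0$ unless
$|\Delta_j|>A_j-N_j\ge(A_j+N_j)/3$. So $[e_j]_p\le CN_j^{3/4}$ by \eqref{low}.
Now $N_{J'}\le2\rho_\ell$, and $|J'|^2\le2N_{J'}$ because $N_j\ge j$. By
H\"older's inequality,
\[
\sum_{j\in J'}[e_j]_p\le C|J'|^{1/4}N_{J'}^{3/4}\le C\rho_\ell^{7/8}
\le C\rho_\ell\,\ell^{-1/8}.
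\]
This proves \eqref{rho}. Since $p$ is arbitrary, the event
$\mathcal E_\ell=\{|\hat\rho_\ell-\rho_\ell|\le\rho_\ell/2\}$ satisfies
$\PP(\mathcal E_\ell^c)\le C_a\ell^{-a}$ for every $a>0$. On $\mathcal E_\ell$ we
have $\eta_\ell/2\le\hat\eta_\ell\le2\eta_\ell$.

\emph{Step 2: the linear terms.} Comparison with an integral gives
\begin{equation}\label{int}
\sum_{\ell:\,r_\ell>0}r_\ell\,r_{\le\ell}^{\alpha-1}\le r^\alpha/\alpha,
\qquad0<\alpha\le1 .
\end{equation}
By \eqref{mV}, $[V_\ell^2/(A_\ell+N_\ell)]_p\le Cr_\ell(v_\ell/N_\ell+1/n)$ for
all $\ell\ge1$. Since $r_{\le\ell}\le C\ell^{d-1}$, \eqref{mv} gives
$v_\ell/N_\ell\le Cr_{\le\ell}^{1/q-1}$. With \eqref{int} and $r\le nB^2$, we
obtain
\begin{equation}\label{lin}
\sum_{\ell\ge1}\Big[\frac{V_\ell^2}{A_\ell+N_\ell}\Big]_p\le C(1+r^{1/q}).
\end{equation}

\emph{Step 3: the degrees $\ell\le\lmax$.} Write $G_\ell$ for $G_\ell(\cdot)$
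evaluated at the weight of $\check f$. Put $z_\ell=|Q_\ell|/\sqrt{N_\ell}$ and
$t_\ell=\eta_\ell\sqrt{N_\ell}/8$. Lemma \ref{det} is deterministic, so it
applies with $\eta=\hat\eta_\ell$. Using \eqref{d2} on $\mathcal E_\ell$ and
\eqref{d1} on its complement,
\[
G_\ell\le C\Big(\eta_\ell r_\ell+\frac{V_\ell^2}{A_\ell+N_\ell}
+z_\ell^2\one\{z_\ell>t_\ell\}\Big)+(6N_\ell+2|Q_\ell|)\one_{\mathcal E_\ell^c}.
\]
By \eqref{int}, $\sum\eta_\ell r_\ell\le(d/2)r^{2/d}$. The second term is covered
by \eqref{lin}. The last term has $[\,\cdot\,]_p$ norm at most
$CN_\ell\PP(\mathcal E_\ell^c)^{1/(2p)}\le C\ell^{-2}$.

For the third term, note that $t_\ell\ge c(\ell^{d/2}/\rho_\ell)^{(d-2)/d}$, and
that each moment of $z_\ell$ is bounded by \eqref{low}. Bounding the indicator by
$1$ or by $(z_\ell/t_\ell)^{16d/(d-2)}$, we get
\[
\big[z_\ell^2\one\{z_\ell>t_\ell\}\big]_p
\le C\big\{1\wedge(\rho_\ell\ell^{-d/2})^{16}\big\}
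\le C\big\{1\wedge(r\ell^{-d/2})^{16}\big\}+C\ell^{-2}.
\]
Splitting at $\ell=1+r^{2/d}$ shows that these bounds sum to at most
$C(1+r^{2/d})$. Since $2/d\le1/q$, we conclude that
$\sum_{\ell\le\lmax}[G_\ell]_p\le C(1+r^{1/q})$.

\emph{Step 4: the degrees $\ell>\lmax$.} The weight is zero and we use
\eqref{d3}. Here $N_\ell>n^{2-2/d}\ge n$, so $A_\ell\le B^2r_\ell$. Lemma
\ref{mom} gives $[Q_\ell]_p/N_\ell\le C(N_\ell^{-1/2}+1/n)\le Cn^{-1+1/d}$. As
$r\le nB^2$,
\[
\sum_{\ell>\lmax}\Big(\frac{A_\ell^2}{N_\ell}+r_\ell\frac{[Q_\ell]_p}{N_\ell}\Big)
\le C\big(r^2n^{-2+2/d}+rn^{-1+1/d}\big)\le C\big(r^{2/d}+r^{1/d}\big).
\]
Together with \eqref{lin} and Step 3, this yields
$\sum_{\ell\ge1}[G_\ell]_p\le C(1+r^{1/q})$. The theorem follows from Minkowski's
inequality, \eqref{decomp} and \eqref{Rr}. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{lower}.}
We bound a Bayes risk from below, with the second moment computation for mixtures
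that is familiar from minimax testing \cite{IS}.

Let $L\ge1$ be the largest integer with $\sum_{\ell=1}^L\sqrt{N_\ell}\le t$. Then
$ct^{2/d}\le L\le t$. Put $a_\ell=\sqrt{N_\ell}/n$ and $\gamma=1/32$. Take
Rademacher signs $\epsilon_{\ell m}$ and Bernoulli variables $b_\ell$ of mean
$\gamma$, all independent, and denote expectation with respect to them by
$\mathbf E$. Define
\[
u_\ell=\sqrt{a_\ell/N_\ell}\sum_m\epsilon_{\ell m}\phi_{\ell m},\qquad
F=1+\sum_{\ell=1}^Lb_\ell u_\ell,\qquad F_\ell=F-b_\ell u_\ell .
\]
Thus $\|u_\ell\|^2=a_\ell$ and $\sum_{\ell\le L}a_\ell\le t/n$. Let
\[
\Omega=\{\|F-1\|_\infty\le\tfrac12\},\qquad
\Omega_\ell=\{\|F_\ell-1\|_\infty\le\tfrac14\},\qquad
I_\ell=\one\{\|u_\ell\|_\infty\le\tfrac14\}.
\]
Note that $\one_\Omega\ge\one_{\Omega_\ell}I_\ell$. By Lemma \ref{sup} in the
Appendix, applied conditionally on the $b_j$, each of the events $\Omega_\ell^c$
and $\{I_\ell=0\}$ has probability at most $CL^{d-1}e^{-n/(128t)}$. For $c_1$
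small, this is at most $\beta:=1/(16t)$.

\emph{The oracle.} On $\Omega$ the function $F$ is a density. By \eqref{Rr},
\[
R_n(F)\le\sum_{\ell=1}^Lb_\ell\Big(a_\ell-\frac{na_\ell^2}{na_\ell+N_\ell}\Big)
\le\sum_{\ell=1}^Lb_\ell\Big(a_\ell-\frac1{2n}\Big).
\]
In particular $F\in\mathbf F_n(t)$ on $\Omega$. The terms of the last sum are
nonnegative, so
\begin{equation}\label{orac}
\mathbf E[\one_\Omega R_n(F)]\le\gamma\sum_{\ell=1}^La_\ell-\frac{\gamma L}{2n}.
\end{equation}

\emph{An arbitrary estimator.} Let $\bar f$ have finite risk on $\mathbf F_n(t)$.
Fix $\ell\le L$ and drop it from $a_\ell,b_\ell,u_\ell,I_\ell,N_\ell$. Let $\psi$
be the projection of $\bar f$ on $\HH_\ell$. We condition on $F_\ell=f_0$, where
$\|f_0-1\|_\infty\le1/4$. This does not change the law of $(b,u)$. Put
\[
\alpha=\mathbf EI\ge1-\beta,\qquad
\Lambda_u=\prod_{i=1}^n\Big(1+\frac{u(X_i)}{f_0(X_i)}\Big),\qquad
\Gamma=\mathbf E[I\Lambda_uu].
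\]
We separate the cases $b=0$ and $b=1$, and discard $\|\psi\|^2$ in the second.
This gives
\begin{align*}
\mathbf E\big[I\,\E_F\|\psi-bu\|^2\big]
&\ge\alpha\gamma a+\E_{f_0}\big[\alpha(1-\gamma)\|\psi\|^2
-2\gamma\langle\psi,\Gamma\rangle\big]\\
&\ge\alpha\gamma a-\frac{\gamma^2}{\alpha(1-\gamma)}\,\E_{f_0}\|\Gamma\|^2 .
\end{align*}
Let $(\epsilon',u',I')$ be an independent copy of $(\epsilon,u,I)$, and let
$\zeta=\int uu'/f_0\,d\mu$. When $II'=1$ we have $|\zeta|<1$ and
$\E_{f_0}\Lambda_u\Lambda_{u'}=(1+\zeta)^n\le e^{n\zeta}$. Hence
\[
\E_{f_0}\|\Gamma\|^2=\mathbf E\big[II'\langle u,u'\rangle(1+\zeta)^n\big]
\le\big(\mathbf E\langle u,u'\rangle^2\big)^{1/2}
\big(\mathbf Ee^{2n\zeta}\big)^{1/2}.
\]
The first factor equals $a/\sqrt N=1/n$. Next,
$n\zeta=N^{-1/2}\epsilon^T\Sigma\epsilon'$, where the matrix
$\Sigma=(\int\phi_{\ell m}\phi_{\ell m'}/f_0\,d\mu)_{m,m'}$ has operator norm at
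most $4/3$. Integrating first in $\epsilon$, and writing $|\cdot|$ for the
Euclidean norm,
\[
\mathbf Ee^{2n\zeta}\le\mathbf E\exp(2|\Sigma\epsilon'|^2/N)\le e^{32/9}<36 .
\]
So $\E_{f_0}\|\Gamma\|^2\le6/n$. Since $\alpha(1-\gamma)\ge3/4$, the conditional
expectation above is at least $(1-\beta)\gamma a_\ell-8\gamma^2/n$. We integrate
over $\Omega_\ell$ and sum over $\ell$, and find
\[
\mathbf E\big[\one_\Omega\,\E_F\|\bar f-F\|^2\big]
\ge(1-2\beta)\gamma\sum_{\ell=1}^La_\ell-\frac{8\gamma^2L}{n}.
\]
Subtracting \eqref{orac} yields
\[
\mathbf E\Big[\one_\Omega\big(\E_F\|\bar f-F\|^2-R_n(F)\big)\Big]
\ge\frac\gamma n\Big(\frac L2-\frac L4-\frac18\Big)\ge\frac{L}{256\,n}.
\]
Some $F\in\mathbf F_n(t)$ therefore has excess risk at least $L/(256n)$. \qed

\bigskip
\noindent\textbf{Proof of Corollary \ref{rates}.}
We apply Theorem \ref{main} with $p=1$ and $q=3/2$, which only requires a bound
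on $\|f\|$.

(a) Infinitely many $g_\ell$ are nonzero, so $r\to\infty$ as $n\to\infty$. By
\eqref{Rr}, the nonnegative variable $n(\|\check f-f\|^2-\mathcal L_n)$ has
expectation $O(r^{2/3})$. Let $W$ be the sum of the $r_\ell$ over the degrees
that are not $\frac14$-regular. By \eqref{d4}, $n\mathcal L_n\ge(r-W)/6$. By
\eqref{irr},
\[
\E W\le C\sum_\ell N_\ell e^{-c\ell^{(d-1)/3}}+Cre^{-c\sqrt n}\le C .
\]
Both limits follow.

(b) On $\mathbf W(s,M)$ we have $\|f\|^2\le1+M$. Take $T=tn^{1/(2s+d-1)}$ and
$w_\ell=(1-(\ell/T)^s)_+$. Then
$R_n(f)\le MT^{-2s}+n^{-1}\sum_{\ell\ge1}N_\ell w_\ell^2$, and
\[
\sum_{\ell\ge1}N_\ell w_\ell^2\sim\frac{2T^{d-1}}{(d-2)!}
\int_0^1(1-y^s)^2y^{d-2}dy=b\,T^{d-1}.
\]
The remainder in Theorem \ref{main} is $O(T^{2(d-1)/3}/n)$ uniformly on the
class, which is negligible. It remains to minimize over $t$. \qed

\bigskip
\noindent\textbf{Proof of Proposition \ref{gain}.}
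By Lemma \ref{sup}, there are $u_j\in\HH_{2^j}$ with $\|u_j\|=1$ and
$\|u_j\|_\infty\le C\sqrt{j+1}$. For a small $c_s>0$, the function
$f=1+c_s\sum_{j\ge0}2^{-js}u_j$ is a continuous density with values in
$[1/2,3/2]$. For this density,
\[
r\le C\sum_{j\ge0}(n4^{-js})\wedge2^{j(d-2)}\le Cn^{(d-2)/(2s+d-2)} ,
\]
and the upper bound follows from \eqref{Rr} and Theorem \ref{main}.

Let $\ell$ be the power of two with $\ell\le n^{1/(2s+d-1)}<2\ell$. Then
$A_\ell\ge c\ell^{d-1}$. Let $I$ be the random set of those $0\le j\le4\ell$ that
are zero, are a power of two, or satisfy $S_j<N_j/2$. A positive $j$ that is not
a power of two has $g_j=0$, so it belongs to $I$ only if it is not
$\frac14$-regular. By \eqref{irr}, $\E\sum_{j\in I}N_j\le C\ell^{d-2}$. Hence,
with probability at least $1/2$,
\[
\sum_{j\in I}N_j\le C\ell^{d-2}\qquad\text{and}\qquad
n\|\hat g_\ell-g_\ell\|^2\le C\ell^{d-2}.
\]
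It suffices to show that on this event, for large $n$, every $k\in\mathcal K_0$
satisfies $n\|\hat f_k-f\|^2\ge c\ell^{d-1}$. All weights of such a kernel lie in
$[-1,1]$. If $w_\ell\le1/2$, then
\[
\sqrt n\,\|w_\ell\hat g_\ell-g_\ell\|\ge\tfrac12\sqrt{A_\ell}
-\sqrt n\,\|\hat g_\ell-g_\ell\|\ge c\ell^{(d-1)/2}.
\]
If $w_\ell>1/2$, we claim that $\sum_{j\le4\ell}w_j^2N_j\ge c\ell^{d-1}$. This is
clear for nonincreasing weights. If $k\ge0$, fix $x$ and put
$P(y)=Z_\ell(x^Ty)/N_\ell$. Since $k(x^T\cdot)$ is a density and $P^4$ is a
polynomial of degree $4\ell$, the Jensen and Cauchy--Schwarz inequalities give
\[
w_\ell^4=\langle k(x^T\cdot),P\rangle^4\le\langle k(x^T\cdot),P^4\rangle
\le\Big(\sum_{j\le4\ell}w_j^2N_j\Big)^{1/2}\|P^4\| .
\]
Inequality \eqref{sogge} below, with $u=\sqrt{N_\ell}P$ and $a=4$, gives
$\|P^4\|^2\le C\ell^{1-d}$. The claim follows, and then
\[
n\|\hat f_k-f\|^2\ge\sum_{j\le4\ell,\ j\notin I}w_j^2S_j
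\ge\tfrac12\big(c\ell^{d-1}-C\ell^{d-2}\big).
\]
This is the required bound. \qed

\section{Appendix}

We use three published inequalities.

\emph{Bernstein's inequality.} If the $W_i$ are independent and centered with
$|W_i|\le b$, then $[\sum W_i]_p\le C\{(p\sum\E W_i^2)^{1/2}+pb\}$ for $p\ge1$.
See \cite[(3.1)]{GLZ}.

\emph{The Gin\'e--Lata\l a--Zinn inequality.} Let $\chi$ be bounded and symmetric,
with $\E\chi(x,X_1)=0$ for all $x$. Let $\|\chi\|_{\rm op}$ be the supremum of
$\E[\chi(X_1,X_2)a(X_1)b(X_2)]$ over $\E a(X_1)^2\le1$ and $\E b(X_1)^2\le1$. For
$p\ge1$,
\begin{multline}\label{glz}
\Big[\sum_{i\ne j}\chi(X_i,X_j)\Big]_p\le C\Big(\sqrt p\,n\,[\chi(X_1,X_2)]_2
+pn\|\chi\|_{\rm op}\\
+p^{3/2}\sqrt n\,\sup_x[\chi(x,X_1)]_2+p^2\sup|\chi|\Big).
\end{multline}
This is the moment form of \cite[Theorem 3.3]{GLZ}, after decoupling. See also
\cite[Theorem 3.4]{HRB}. In both inequalities $C$ is absolute.

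\emph{Sogge's inequality} \cite{Sogge}. If $u\in\HH_\ell$, $\ell\ge1$ and
$\|u\|=1$, then $\int|u|^{2d/(d-2)}d\mu\le C(d)\,\ell$. Since $u^2\le N_\ell$ by
\eqref{addition}, and $N_\ell^{d/(d-2)}\ge c\ell^d$, it follows that
\begin{equation}\label{sogge}
\int(u^2/N_\ell)^a\,d\mu\le C(d)\,\ell^{1-d}\qquad\text{for all }a\ge d/(d-2).
\end{equation}

\medskip
\noindent\textbf{Proof of Lemma \ref{mom}.}
Let $u$ be a unit vector of $\bigoplus_{\ell\in J}\HH_\ell$. By \eqref{addition},
$\|u\|_\infty\le\sqrt{N_J}$, so $\int u^2f\,d\mu\le\|f\|\sqrt{N_J}$. Inequality
\eqref{mv} follows from H\"older's inequality and \eqref{sogge} with
$a=q/(q-1)$.

Let $g=\sum_{\ell\in J}g_\ell$. Then $V_J=\sum_i\{g(X_i)-\E g(X_i)\}$, with
$n\E g(X_1)^2\le v_JA_J$ and $\|g\|_\infty\le\sqrt{N_JA_J/n}$. Bernstein's
inequality gives \eqref{mV}.

Let $Z_J=\sum_{\ell\in J}Z_\ell$, $\Phi_x=Z_J(x^T\cdot)$ and
$\chi(x,y)=\langle\Phi_x-g,\Phi_y-g\rangle$. We have $\|\Phi_x\|^2=N_J$ and
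$g=\E\Phi_{X_1}$, so $\|g\|\le\|f\|\wedge\sqrt{N_J}$. Expanding the square,
\[
Q_J=\frac1n\sum_{i\ne j}\chi(X_i,X_j)+\frac1n\sum_i\big(\|g\|^2-2g(X_i)\big).
\]
The last average is at most $3\|f\|\sqrt{N_J}$ in absolute value. We now bound
the four quantities in \eqref{glz}. The function $\chi$ is the degenerate
Hoeffding projection of $Z_J(x^Ty)$. Therefore
\[
\E\chi(X_1,X_2)^2\le\iint Z_J(x^Ty)^2\,\frac{f(x)^2+f(y)^2}{2}\,\mu(dx)\mu(dy)
=N_J\|f\|^2 .
\]
Next, $\langle u,\Phi_{X_1}-g\rangle=u(X_1)-\E u(X_1)$ has variance at most
$v_J$. Hence $\|\E[a(X_1)(\Phi_{X_1}-g)]\|\le\sqrt{v_J}$ whenever
$\E a(X_1)^2\le1$, which gives $\|\chi\|_{\rm op}\le v_J$. Since
$\|\Phi_x-g\|\le2\sqrt{N_J}$, we also get $\E\chi(x,X_1)^2\le4v_JN_J$ and
$|\chi|\le4N_J$. Finally $2p^{3/2}\sqrt{nv_JN_J}\le pnv_J+p^2N_J$, and
\eqref{mQ} follows from \eqref{glz}. \qed

\medskip
The last lemma is a standard bound on random polynomials.

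\begin{lemma}\label{sup}
Let $d\ge2$ and
$u=\sum_{\ell=1}^L\theta_\ell N_\ell^{-1/2}\sum_m\epsilon_{\ell m}\phi_{\ell m}$,
with independent Rademacher signs and $\sum\theta_\ell^2\le\sigma^2$. Then, for
$y>0$,
\[
\PP(\|u\|_\infty>y)\le C(d)L^{d-1}e^{-y^2/(8\sigma^2)}.
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{sup}.}
On each great circle, $u$ is a trigonometric polynomial of degree at most $L$. By
Bernstein's inequality for derivatives, $u$ is $L\|u\|_\infty$-Lipschitz for the
geodesic distance. Fix a $1/(2L)$-net of $\Sp$ with at most $CL^{d-1}$ points.
The maximum of $|u|$ on this net is at least $\|u\|_\infty/2$. At each point $x$,
\eqref{addition} and Hoeffding's inequality give
$\PP(|u(x)|>y/2)\le2e^{-y^2/(8\sigma^2)}$. A union bound ends the proof. \qed

\end{document}
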